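# Learning with Dependent Inputs, Adversarial Selection and Adversarial Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lazaric and Munos (2012) proved that every class of finite VC-dimension can be learned online from i.i.d. inputs and adversarial labels, and asked how far the i.i.d. assumption can be weakened. We answer this question in a distribution-free protocol that places no restriction on dependence. A latent sequence of length $N$ is drawn from a law in an arbitrary family $\mathcal P$. An adversary may inspect and discard some of its terms. It turns the others into inputs, in a countable space, through a memoryless channel unknown to the learner. It then selects which inputs to show and how to label them.

We prove that all VC classes have regret $o(N)$ if and only if an observer who has inspected any part of the latent sequence can guess the arrival times of only $o(N)$ of the remaining terms from their values. We then determine the minimax regret of every binary class under every family $\mathcal P$, up to a factor $O(\log^{5/2}N)$. One computationally inefficient forecaster attains this rate without knowing $\mathcal P$. As a consequence, no class of VC-dimension $d$ is harder than thresholds by more than a factor $O(\sqrt d\log^{5/2}N)$. We also extend the rates to regression.

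The upper bounds remain valid without inspection and selection, while the lower bounds use these two powers. For families closed under conditioning and erasure, the learnability criterion is exact without them.

*Key words:* Online learning, hybrid stochastic-adversarial learning, dependent data, minimax regret

## 1. Introduction

**Motivation and relevance.** With adversarial labels, thresholds can be learned from i.i.d. inputs but not from adversarial inputs. Real streams lie between these extremes. Customers return, populations drift, hidden states persist, and only some users ever reach the predictor. Guarantees for such streams are usually proved one model at a time. This leaves open which property of an input process makes learning possible. The first open question of Lazaric and Munos (2012) asks for the most general online setting in which finite VC-dimension still suffices.

In the protocol below, the decisive property is whether an input reveals *when* it arrives. If it does, the adversary can run a binary search along the time axis. We show that this is the only obstruction, and that a multi-scale version of it determines the regret of every class.

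**Definition of the general problem.** A *setting* is a nonempty family $\mathcal P$ of laws on $\mathcal Z^N$, where $\mathcal Z$ is a latent alphabet. The game is given in Figure 1.

> 1. The adversary chooses $P\in\mathcal P$ and a set of positions $Q\subseteq\{1,\dots,N\}$. Nature draws $(z_1,\dots,z_N)\sim P$.
> 2. *(Inspection.)* The adversary sees $z_Q$, and these positions are discarded. It then chooses a channel $\kappa$ from $\mathcal Z$ to $\mathcal X$.
> 3. Nature draws $x_t\sim\kappa(\cdot\,|\,z_t)$ independently for $t\notin Q$. From now on the adversary sees everything, including the coins of the channel.
> 4. *(Selection.)* The adversary goes through the positions in order and shows at most $n\le N$ inputs. On a shown input $x_t$, the learner predicts $p_t\in[0,1]$, receives an adversarial label $y_t\in\{0,1\}$, and loses $|p_t-y_t|$.
>
> Figure 1: The protocol. The learner observes only the shown inputs and their labels.

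The unknown channel makes the model distribution-free. A constant latent sequence gives i.i.d. inputs from an unknown distribution, and $z_t=t$ gives arbitrary input sequences. A Markov chain gives a hidden Markov model. Taking $\mathcal Z=\mathcal X$ and the identity channel shows that our upper bounds apply to every input process.

**Results so far.** For i.i.d. inputs the regret is $\tilde O(\sqrt{nd})$, where $d$ is the VC-dimension (Lazaric and Munos, 2012). For arbitrary inputs, $d$ is replaced by the Littlestone dimension (Ben-David et al., 2009).

*Constrained conditional laws.* Rakhlin et al. (2011) introduced adversaries that choose the law of each input subject to constraints. If the densities are at most $1/\sigma$ with respect to an unknown measure, the regret is $\tilde O(\sqrt{nd/\sigma})$ (Blanchard, 2025). For conditional laws chosen from a fixed set, Blanchard and Kpotufe (2025) characterize learnability. Blanchard, Shetty and Rakhlin (2026) show that all VC classes are learnable exactly when this set is generalized smooth.

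*Changing distributions.* Wu et al. (2023) treat inputs drawn from a bounded number of distributions. For distributions that change a bounded number of times, Aberlé et al. (2026) introduce the epoch dimension, which interpolates between the VC and Littlestone dimensions.

**Contributions.** Our results hold for arbitrary joint laws, in the protocol of Figure 1. We give *(i)* a necessary and sufficient condition on $\mathcal P$ for all VC classes to be learnable, with no logarithmic gap, *(ii)* the minimax regret of every pair of class and setting up to logarithmic factors, *(iii)* a quantitative reduction of all VC classes to thresholds, and *(iv)* the corresponding rates for regression.

**Outline.** Section 2 fixes notation and tools. Section 3 proves the learnability criterion and Section 4 the rates. Section 5 contains consequences and extensions, Section 6 discusses earlier work, and Section 7 concludes.

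## 2. The Problem

**Notation.** The sets $\mathcal Z$ and $\mathcal X$ are countable, which avoids questions of measurability. No bound depends on their sizes. For $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and the set $S$ of shown positions, the regret is
$$\sum_{t\in S}|p_t-y_t|-\min_{h\in\mathcal H}\sum_{t\in S}|h(x_t)-y_t|.$$
Its minimax expected value is $\mathcal R(\mathcal H,\mathcal P)$. A *position* is an index of the latent sequence, and a *round* is an index of the shown sequence.

We write $P_Q$ for the conditional law of $(z_t)_{t\notin Q}$ given $z_Q$. This law is random, since it depends on $z_Q$. The class of thresholds on $\mathbb Q\cap[0,1]$ is $\mathrm{Thr}$. We set $\lambda=\log_2(2N)$. The letters $c,C$ denote positive universal constants that may change from line to line.

**A convention for upper bounds.** When proving an upper bound, we first condition on the set $Q_0$ inspected by the adversary, on $z_{Q_0}$, and on $\kappa$. We then write $P$ for the law of the $N'\le N$ remaining terms. The analysis inspects a further random set $Q$, independent of the game. Since $(P_{Q_0})_Q=P_{Q_0\cup Q}$, the two inspections merge into one when we average at the end.

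**Two standard tools.** An *expert* is a rule that outputs a number in $[0,1]$ from the inputs shown so far, including the current one. With $M$ experts and at most $n$ rounds, the exponentially weighted forecaster (EWF) has regret at most $\sqrt{(n/2)\ln M}$ for convex losses with values in $[0,1]$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

The second tool is the one-inclusion rule. A family of finite labeled sets *shatters* a set of points if it contains all labelings of that set.

**Lemma 1** (Haussler et al., 1994; see also Alon et al., 2021). *Let $\mathcal C$ be a family of finite labeled sets that is closed under subsets and shatters no set of more than $v$ points. There is a prediction rule, symmetric in its training examples, with the following property. For every sequence of examples whose underlying set is in $\mathcal C$, at most $v$ examples are mispredicted when the rule is trained on all the others.*

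## 3. Learnability

### 3.1. Guessing arrival times

Define
$$K(P)=\sum_{z\in\mathcal Z}\max_t P(z_t=z),\qquad K^*(\mathcal P)=\sup_{P\in\mathcal P,\;Q}\mathbb E\,K(P_Q).$$
Thus $K(P)$ is the largest expected number of positions with $\tau(z_t)=t$, over all guessing rules $\tau$. Its logarithm is the maximal leakage from time to value (Issa et al., 2020).

We always have $1\le K^*\le N$. Exchangeable laws have $K^*=1$. A latent alphabet of size $k$ gives $K^*\le k$ under any dependence. The sequence $z_t=t$ has $K^*=N$.

### 3.2. An epoch-based forecaster

Split the rounds into epochs of length $b$. By Sauer's lemma, a class of VC-dimension $d$ induces at most $(b+1)^d$ labelings of the inputs of an epoch. An expert specifies, for each epoch, the index of one such labeling. During epoch $j$ it predicts with a fixed hypothesis that agrees with its labelings of all earlier epochs, or arbitrarily if there is none. The forecaster is the EWF over these experts.

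This is the grid construction of Lazaric and Munos with short epochs and with weights carried across epochs, an option that they mention. Here it matters, because a restart would cost a factor depending on $\log N$ in every epoch.

**Theorem 1.** *In the protocol of Figure 1, let $n=N$ and $\gamma=K^*(\mathcal P)/N$.*

*(a) If $\mathrm{Ldim}(\mathcal H)\ge N$, then $\mathcal R(\mathcal H,\mathcal P)\ge\gamma N/2$.*

*(b) If $1\le VC(\mathcal H)=d<\infty$, then $\mathcal R(\mathcal H,\mathcal P)\le C\sqrt d\,N/\ln(e/\gamma)$.*

**Proof.** *(a)* The adversary inspects $Q$ and takes an optimal guessing rule $\tau$ for $P_Q$. It draws a uniform path in a shattered tree of depth $N$. Its channel sends $z$ to the $\tau(z)$-th node of the path. It shows position $t$ exactly when $\tau(z_t)=t$, with the label prescribed by the path.

The nodes are shown in increasing depth, so every label is a fair coin given what the learner has seen. Some hypothesis makes no mistake. The expected regret is therefore $\mathbb E K(P_Q)/2$.

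*(b)* Let $h$ be a best hypothesis in hindsight. Let $S_1,S_2,\dots$ be the sets of positions of the successive epochs. There are at most $r=\lceil N/b\rceil$ of them. Consider the expert that always specifies the labeling of $h$, and let $g_j$ be its hypothesis in epoch $j$. Put
$$A_j=\{t\in S_j:g_j(x_t)\ne h(x_t)\},\qquad A=\bigcup_jA_j .$$
The EWF bound gives
$$\text{regret}\le N\sqrt{d\ln(b+1)/(2b)}+|A|.\tag{1}$$
We show that a large set $A$ would allow one to guess arrival times. Assume $N'\ge3$, since otherwise $|A|\le2$ and inequality (4) below is trivial.

Let $k_0=\lfloor N'/3\rfloor\ge N'/5$. Independently of the game, draw a uniform ordering $\pi$ of the $N'$ positions and a uniform $k\in\{k_0,\dots,2k_0-1\}$. Set $Q=\{\pi(1),\dots,\pi(k)\}$ and $T=\pi(k+1)$. Both $k+1$ and $N'-k$ are at least $N'/3$.

*Step (i): guessing with advice.* The advice is $Y=(S,A)$, which takes at most $3^{N'}$ values. The disagreement sets $\{g\ne g'\}$ with $g,g'\in\mathcal H$ form a class of VC-dimension at most $v=Cd$, by Sauer's lemma. For each epoch $j$, train the rule of Lemma 1 for this class on the examples
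$$(x_t,\mathbb I\{t\in A_j\}),\qquad t\in Q\cap(S_1\cup\dots\cup S_j),$$
and call the resulting predictor $\hat D_j$. These labels are given by the set $\{g_j\ne h\}$ on all of $S_1\cup\dots\cup S_j$, because $g_j$ agrees with $h$ on the earlier epochs.

Say that $\hat D_j$ *fails* if $T\in S_1\cup\dots\cup S_j$ and $\hat D_j(x_T)\neq\mathbb I\{T\in A_j\}$. Given the game and the set $Q\cup\{T\}$, the position $T$ is uniform in that set. By Lemma 1, each $\hat D_j$ fails with probability at most $3v/N'$.

Let $L(x)=S_j$ for the largest $j$ with $\hat D_j(x)=1$, and let $L(x)=\emptyset$ if there is no such $j$. The map $L$ is determined by $(Q,x_Q,Y)$, and $|L(x)|\le b$. If $T\in A_j$ and no predictor fails, then $L(x_T)=S_j$, which contains $T$. Hence
$$p:=\mathbb P[T\in L(x_T)]\ge(\mathbb E|A|-3rv)/N'.\tag{2}$$

*Step (ii): removing the advice.* Write $w_t=(z_t,x_t)$. The chain rule for mutual information along $\pi$ gives
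$$I(Y;w_T\mid\pi,k,w_Q)\le H(Y)/k_0\le5\ln3<6 .$$
Consider the modified law under which $Y$ and $w_T$ are independent given $(\pi,k,w_Q)$, with unchanged conditional marginals. The mutual information above is the relative entropy of the true law with respect to the modified one. Let $p'$ be the modified probability that $T\in L(x_T)$. The variational inequality for relative entropy gives, for every $\beta>0$,
$$\beta p\le6+\ln(1+e^\beta p')\le6+e^\beta p'.\tag{3}$$

The conditional law of $Y$ depends only on $(Q,w_Q)$. So under the modified law, given $(Q,w_Q,Y)$, the position $T$ is uniform outside $Q$. Moreover, $z_T$ has the corresponding marginal of $P_Q$, and $x_T\sim\kappa(\cdot|z_T)$. Therefore
$$p'=\mathbb E\Big[\frac1{N'-k}\sum_{z,x}\kappa(x|z)\sum_{t\in L(x)\setminus Q}P_Q(z_t=z)\Big]\le\frac{3b}{N'}\,\mathbb EK(P_Q).$$

*Step (iii): tuning.* Combine this with (2) and (3), and average over the adversary's inspection. We obtain
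$$\mathbb E|A|\le3rv+(6N+3e^\beta b\gamma N)/\beta.\tag{4}$$
We may assume $\gamma\le e^{-2}$, since otherwise the claim is trivial. Take $\beta=\frac12\ln(1/\gamma)$ and $b=\lceil\gamma^{-1/2}\rceil\le N$. By (1) and (4), the expected regret is at most
$$N\Big(\sqrt{d\ln(b+1)/(2b)}+Cd/b+12/\beta\Big).$$
If $d\le b$, each term in parentheses is at most $C\sqrt d/\ln(e/\gamma)$. If $d>b$, the claimed bound exceeds $N$ for a large enough $C$. □

**Corollary 1.** *For any sequence of settings $\mathcal P_N$, in the protocol of Figure 1 with $n=N$, the following are equivalent.*

1. *Every class of finite VC-dimension has minimax regret $o(N)$.*
2. *Thresholds have minimax regret $o(N)$.*
3. *$K^*(\mathcal P_N)=o(N)$.*

**Proof.** Thresholds have VC-dimension one and infinite Littlestone dimension. Apply Theorem 1. □

### 3.3. The role of inspection and selection

In the *plain protocol* nothing is inspected and all $N$ inputs are shown, as in the work of Lazaric and Munos. Fix a blank symbol in $\mathcal Z$. Call $\mathcal P$ *hereditary* if it is closed under the following operation, for all $Q$ and all $Z_1,\dots,Z_N\subseteq\mathcal Z$. Condition on a value of $z_Q$ of positive probability, and then replace $z_t$ by the blank whenever $t\in Q$ or $z_t\notin Z_t$.

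**Corollary 2.** *For hereditary settings $\mathcal P_N$, every VC class has regret $o(N)$ in the plain protocol if and only if*
$$\sup_{P\in\mathcal P_N}\ \sum_z\max_tP(z_t=z)=o(N).$$

**Proof.** Heredity gives $K^*=\sup_PK(P)$, so sufficiency follows from Theorem 1(b). For necessity, let $\tau$ be an optimal guessing rule for $P$, and erase every $z_t$ with $\tau(z_t)\ne t$. Apply the construction of Theorem 1(a) to the resulting law, sending the blank to a fixed input with fair labels. Blank rounds contribute zero expected regret against the hypothesis of the path. The other rounds contribute at least $(K(P)-1)/2$. □

For hereditary settings, learnability thus depends only on one-dimensional marginals. Two examples show that this fails for general families in the plain protocol.

First, let $z_t=t+U \bmod N$ with $U$ uniform. Then $K(P)=1$. Yet the symbols increase for $N/2$ steps on average, so a binary search forces linear regret. Inspecting one term reveals this, and $K^*\ge N-1$.

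Second, let the first $\lceil N^{2/3}\rceil$ terms be independent and uniform on $\{1,\dots,N\}$, and let $z_t=t$ afterwards. Then $K(P)\sim N$. The early inputs, however, are an i.i.d. sample from the average of the laws $\kappa(\cdot|t)$. By uniform convergence, the EWF on the grid built from them has regret $o(N)$. Selection allows the adversary to hide such previews.

## 4. Minimax Regret

### 4.1. Two profiles

**The class.** An *$r$-round strategy* asks, in each of $r$ rounds, for the labels of a finite and possibly empty batch of points. Each batch may depend on earlier answers, and every sequence of answers must be realized by some $h\in\mathcal H$. The *epoch dimension* $d_r=d_r(\mathcal H)$ (Aberlé et al., 2026) is the supremum of the integers $D$ such that some $r$-round strategy asks at least $D$ questions on every path. We set $d_r(\emptyset)=-\infty$.

The sequence $d_r$ is nondecreasing, and
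$$d_1=VC(\mathcal H),\qquad\min\{r,\mathrm{Ldim}(\mathcal H)\}\le d_r\le\mathrm{Ldim}(\mathcal H),\qquad d_{r+r'}\le d_r+d_{r'}.\tag{5}$$
For the middle inequalities, ask one question at a time. For the last one, follow a path with at most $d_r$ questions in the first $r$ rounds, and then a path with at most $d_{r'}$ questions in the others.

**The process.** An *$r$-step staircase* for a law $P$ has two ingredients. The first is a sequence of disjoint, possibly empty intervals of positions $I_1<\dots<I_r$. The second is a *clock*, which is a channel from $\mathcal Z$ to $\{1,\dots,r\}$ applied independently to each term. Position $t$ is a *hit* for step $j$ if $t\in I_j$ and the clock outputs $j$ on $z_t$.

Let $m_r(P)$ be the largest $m\ge0$ for which some $r$-step staircase has the following property: with probability at least $1/2$, at least $r/2$ steps receive at least $m$ hits each. For such a staircase, let $\varphi_j$ be the probability that step $j$ receives at least $m$ hits. Then
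$$\textstyle\sum_j\varphi_j\ge r/4,\quad\text{so at least }\lceil r/8\rceil\text{ steps have }\varphi_j\ge1/8.\tag{6}$$
We call these steps *good*.

Put $M_r(P)=\min\{n,r\,m_r(P)\}$ and
$$W(P)=\max_{1\le r\le n}\sqrt{M_r(P)\,\min\{M_r(P),d_r\}},\qquad W^*=\sup_{P\in\mathcal P,\;Q}\mathbb E\,W(P_Q).$$

**Theorem 2.** *In the protocol of Figure 1, for every setting $\mathcal P$ and every binary class with $VC(\mathcal H)\ge1$,*
$$c\,W^*\le\mathcal R(\mathcal H,\mathcal P)\le C\lambda^{5/2}\,W^*.$$
*The upper bound is attained by a forecaster that depends only on $\mathcal H$, $n$ and $N$.*

Informally, $M_r$ is the number of inputs that the process lets the adversary organize into $r$ successive batches. Up to logarithms, nothing else about the process matters.

### 4.2. The lower bound

**Lemma 2.** *If the uninspected terms have law $P$, the adversary can force expected regret at least $cW(P)$.*

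**Proof.** Fix $r\le n$ with $m_r(P)\ge1$, together with a staircase attaining $m_r(P)$. Put $m=\min\{m_r(P),\lfloor n/r\rfloor\}$, so that $M_r/2\le rm\le n$. Put $\delta=\min\{d_r,rm\}$. It suffices to force regret $c\sqrt{rm\delta}$.

*Step (i): matching a strategy to the staircase.* We count only the first $m$ hits of each step. We construct the following objects.

- A sequence of $q$ successive groups of good steps. Each group has at most $m'$ counted hits, and at least $m'/8$ in expectation.
- A $q$-round strategy with batches of size at most $s\le m'$ and at least $D$ questions on every path, where $D\sqrt{m'/s}\ge c\sqrt{rm\delta}$.

Suppose first that $\delta\ge r$. Use $q=\lceil r/8\rceil$ single good steps, $m'=m$ and $s=\lceil\delta/r\rceil\le2\delta/r$. Let $u=\lceil q/2\rceil$. By (5), some $u$-round strategy asks at least $\delta/16$ questions on every path. Cut each of its batches into pieces of size $s$, followed by at most one smaller piece. Ask one piece per round and stop after $q$ rounds. Either the strategy is completed, or at least $q-u+1\ge q/2$ full pieces are asked. In both cases at least $D=\delta/16$ questions are asked.

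Suppose next that $\delta<r$. Take $s=1$ and $D=q=\lceil\delta/8\rceil$, which (5) allows. Form groups of $g=\lfloor\lceil r/8\rceil/q\rfloor\ge r/(16q)$ consecutive good steps, and put $m'=gm$. Then $D\sqrt{m'}\ge\sqrt{rm\delta/128}$.

*Step (ii): the adversary.* Choose an odd integer $L\in[2m'/s,4m'/s]$. For each group $j$ and each slot $i\le s$, draw $L$ independent fair signs, and let $\theta_{j,i}$ be their majority. We identify signs with labels. Run the strategy, using $\theta_{j,i}$ as the answer to question $i$ of batch $j$. Let $h$, a function of $\theta$, realize these answers.

The channel applies the clock and draws a uniform slot $i$. If the clock value belongs to group $j$ and batch $j$ has an $i$-th point, the channel outputs that point. Otherwise it outputs a fixed point. For each group and each slot occupied by a point, the adversary shows the first $L$ counted hits assigned to that slot. It labels them with the signs of the slot, in order. At most $rm\le n$ inputs are shown.

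*Step (iii): the regret.* The latent sequence, the clock values and the slots are independent of the signs. A counted hit falls in a given slot with probability $1/s$. By Markov's inequality, it is then among the first $L$ of its group in that slot with probability at least $1/2$. So at least $Dm'/(16s)$ inputs are shown in expectation.

With $\varepsilon_t=2y_t-1$, the regret is at least
$$\sum_{t\in S}\varepsilon_t\big(h(x_t)-\tfrac12\big)+\sum_{t\in S}\varepsilon_t\big(\tfrac12-p_t\big).\tag{7}$$
Batch $j$ depends only on the signs of earlier groups, and the groups are shown in order. Each $\varepsilon_t$ is therefore a fresh fair sign, and the second sum has mean zero.

For the first sum, condition on $\theta$ and on the latent sequence, clock values and slots. By Khintchine's inequality, each sign has conditional mean at least $1/\sqrt{2L}$ in the direction of its majority, and $h$ agrees with that majority. The first sum thus has mean at least
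$$\frac{Dm'}{16s}\cdot\frac1{2\sqrt{2L}}\ge cD\sqrt{m'/s}.\qquad\square$$

### 4.3. Compression in stages

The upper bound needs predictors that are updated $r$ times and are described, in total, by about $d_r$ examples. For a class $V$ and a labeled set $U$, let $V_U$ be the set of hypotheses in $V$ that agree with $U$. For $q,\ell\ge1$ define
$$\mathcal C(V,q,\ell)=\{U:\ d_{q-1}(V_U)>d_q(V)-\ell\}.$$
This family is closed under subsets. When $d_q(V)$ is finite, it shatters no set of $\ell$ points, since asking such a set first would give $d_q(V)>d_q(V)$. A trade-off of this kind appears in Aberlé et al. (2026, Lemma 6.3).

**Lemma 3.** *Let $d_q(V)<\infty$, and let $\Sigma$ be a nonempty finite labeled set with $V_\Sigma\ne\emptyset$. There are an integer $\ell\ge1$, a subset $\Gamma\subseteq\Sigma$ with $|\Gamma|\le3\ell$, and $\lceil18\ln(2|\Sigma|)\rceil$ tuples in $\Sigma^{3\ell-1}$ such that:*

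*(a) $d_{q-1}(V_\Gamma)\le d_q(V)-(\ell-1)$;*

*(b) if the rule of Lemma 1 for $\mathcal C(V,q,\ell)$ is trained on each tuple, the majority vote is correct on all of $\Sigma$.*

**Proof.** Let $\ell$ be the least positive integer such that every subset of $\Sigma$ of size at most $3\ell$ lies in $\mathcal C(V,q,\ell)$. It exists, because $d_q(V)+1$ has this property. If $\ell>1$, a subset that violates the property for $\ell-1$ satisfies (a). If $\ell=1$, take $\Gamma=\emptyset$.

Under any distribution on $\Sigma$, the rule trained on $3\ell-1$ independent examples has expected error at most $(\ell-1)/(3\ell)<1/3$, by Lemma 1 and symmetry. The minimax theorem then gives a distribution on tuples under which every point of $\Sigma$ is mispredicted with probability at most $1/3$. Draw the stated number of tuples from it. By Hoeffding's inequality, the majority fails at a given point with probability at most $1/(2|\Sigma|)$. Some draw therefore satisfies (b). □

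**The experts $\mathcal E_r$.** Fix $r\le n$ with $d_r<\infty$.

If $d_r<r$, then $\mathrm{Ldim}(\mathcal H)=d_r$ by (5). An expert runs the standard optimal algorithm of Littlestone (1988), updating it at no more than $d_r$ prescribed rounds with prescribed labels. For every sequence and every $h$, one such expert disagrees with $h$ at most $d_r$ times.

If $d_r\ge r$, an expert is given by a *word* of at most $r$ messages. Message $j$ contains an update round $t_j$, with $t_1<t_2<\cdots$, and the objects of Lemma 3. Each example in it is named by a round no later than $t_j$ and a label.

The expert starts with $V_0=\mathcal H$ and predictor $f_0\equiv0$. After round $t_j$ it switches to the majority predictor $f_j$ for $\mathcal C(V_{j-1},r-j+1,\ell_j)$, and it sets $V_j=(V_{j-1})_{\Gamma_j}$. A message that cannot be decoded yields the zero predictor.

When all messages come from Lemma 3 applied to samples labeled by one $h\in\mathcal H$, part (a) telescopes to $\sum_j\ell_j\le d_r+r\le2d_r$. We therefore keep only words of at most $Cd_r\lambda$ symbols, over an alphabet of size $O(N)$. In both cases,
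$$\ln|\mathcal E_r|\le Cd_r\lambda^2.\tag{8}$$

### 4.4. From errors to staircases

The next lemma is the core of the upper bound. If all experts make many errors, their predictors define a clock that can be found by inspection.

**Lemma 4.** *Let $Q$ contain each position independently with probability $1/2$. With probability at least $1-1/N$ over $(z,x,Q)$, the following holds. For every $r\le n$ with $d_r<\infty$, every set $S$ of at most $n$ positions, and every $h\in\mathcal H$, some expert of $\mathcal E_r$ run on $(x_t)_{t\in S}$ disagrees with $h$ at most*
$$C\big(M_r(P_Q)+d_r\lambda^2\big)$$
*times.*

**Proof.** Only the case $d_r\ge r$ needs proof. Fix such an $r$ and an integer $m\le N$ with $rm\ge C_1d_r\lambda^2$, where $C_1$ is a large constant.

*Step (i): clocks defined by words.* Consider words with exactly $r$ messages in which rounds are replaced by positions. Their number also obeys (8). Given $x$, a word defines predictors $f_0,\dots,f_r$ and intervals $I_j=(t_{j-1},t_j]$, with $t_0=0$. Define
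$$\tau(x')=\max\{j\le r:f_{j-1}(x')\ne f_r(x')\},\qquad A_j=\{t\in I_j:\tau(x_t)=j\},$$
where $\tau(x')=1$ if there is no such $j$.

Let $G$ be the event that some word takes all its examples from $Q$ and satisfies $|A_j\cap Q|\ge m$ for every $j$. Let
$$G'=G\cap\{m\ge4(m_r(P_Q)+1)\}.$$
Both events are determined by $(Q,z_Q,x_Q)$.

*Step (ii): $G'$ is unlikely.* Fix $x$ and a word. Call step $j$ *lopsided* if $|A_j\cap Q|\ge m$ and $|A_j\setminus Q|<m/4$. By Hoeffding's inequality, this has probability at most $e^{-m/8}$ over $Q$. These events are independent across steps, because the sets $A_j$ are disjoint.

Let $F$ be the event that some word has at least $r/2$ lopsided steps. For $C_1$ large enough,
$$\mathbb P[F]\le\exp(Cd_r\lambda^2)\,2^r e^{-rm/16}\le(2N)^{-5}.$$

Now condition on a value of $(Q,z_Q,x_Q)$ in $G'$, and take the first word that witnesses $G$. Its map $\tau$ and its intervals are fixed by the conditioning. The remaining latent terms have law $P_Q$. So $\kappa$ followed by $\tau$, together with the intervals $I_j\setminus Q$, is a staircase for $P_Q$.

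Outside $F$, more than half of its steps receive at least $m/4\ge m_r(P_Q)+1$ hits. By the maximality of $m_r(P_Q)$, this has conditional probability less than $1/2$. Hence $\mathbb P[G']\le\mathbb P[F]+\mathbb P[G']/2$, which gives $\mathbb P[G']\le2(2N)^{-5}$.

*Step (iii): a good expert exists.* Let $B$ be the event that, for some $S$ and $h$, every expert of $\mathcal E_r$ makes more than $4rm$ errors against $h$. This event depends only on $x$. On $B$, choose such a pair $(S,h)$ as a function of $x$.

Go through $S$ in order, starting with $f_0$. Each time the current predictor has made $m$ errors at positions of $Q$, update it. To do so, apply Lemma 3 to all points of $S\cap Q$ seen so far, labeled by $h$. Stop if $r$ updates have been made.

Suppose that $r$ updates are made. Let $t$ be one of the $m$ errors of $f_{j-1}$ in $I_j\cap S\cap Q$. Every later predictor is trained on $x_t$, so
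$$f_{j-1}(x_t)\ne h(x_t)=f_j(x_t)=\dots=f_r(x_t).$$
This means $\tau(x_t)=j$. Thus $G$ holds.

On $B\setminus G$, therefore, the procedure reaches the end of $S$ with fewer than $rm$ errors in $Q$. Its predictions are those of an expert of $\mathcal E_r$, so it makes more than $4rm$ errors in total. The prediction at position $t$ depends on $Q$ only through earlier positions. Given $x$, each successive error thus belongs to $Q$ according to a fresh fair coin, and
$$\mathbb P[B\setminus G]\le\mathbb P[\mathrm{Bin}(4rm,\tfrac12)<rm]\le e^{-rm/2}\le(2N)^{-5}.$$

We conclude that $B\cap\{m\ge4(m_r(P_Q)+1)\}$ has probability at most $3(2N)^{-5}$. Take a union bound over $r$ and $m$, and use the least integer
$$m\ge\max\{4(m_r(P_Q)+1),\ C_1d_r\lambda^2/r\}.$$
Some expert then makes at most $\min\{n,4rm\}$ errors; this is trivial if $m>N$. Since $r\le d_r$, this is the claimed bound. □

### 4.5. The forecaster

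For $k\ge1$, let $\mathcal A_k$ be the following set of experts. Start from the zero expert, or from an expert of some $\mathcal E_r$ with $r\le n$ and $d_r\le k$. Then override its output with prescribed values at no more than $C_2k\lambda^2$ prescribed rounds, where $C_2$ is a large constant. By (8), $\ln|\mathcal A_k|\le Ck\lambda^3$.

**Lemma 5.** *Let $\bar W=\max\{W(P_Q),\sqrt{n\min\{n,d_1\}}\}$. On the event of Lemma 4, for all $k$, $S$ and $h$, some expert of $\mathcal A_k$ disagrees with $h$ at most $C\bar W^2/k$ times.*

**Proof.** If $k\ge n$, override every round. If $k<n$ and $k<d_1$, then $\bar W^2/k\ge n$ and there is nothing to prove.

Otherwise let $r\le n$ be the largest index with $d_r\le k$. If $d_r<r$ or $M_r(P_Q)\le d_r$, the best expert of $\mathcal E_r$ makes at most $Ck\lambda^2$ errors, and all of them can be overridden.

In the remaining case $r\le d_r\le k<n$. The maximality of $r$ and (5) give $k<d_{r+1}\le2d_r$. Hence $M_r(P_Q)\le\bar W^2/d_r\le2\bar W^2/k$. Apply Lemma 4 and override $Cd_r\lambda^2$ of the errors. □

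The forecaster combines the sets $\mathcal A_{2^i}$ by chaining. The following lemma is proved in Appendix A. Norms are Euclidean, taken over the rounds played.

**Lemma 6.** *Let $J=\lceil\log_2n\rceil$ and $\Lambda\ge1$. Let $\mathcal G_0,\dots,\mathcal G_J$ be sets of experts with $\ln|\mathcal G_i|\le\Lambda2^i$. There is a forecaster with the following guarantee, for every sequence of at most $n$ inputs and convex $1$-Lipschitz losses on $[0,1]$. If a sequence $\xi$ of values in $[0,1]$ and a number $\rho\ge\sqrt n$ satisfy*
$$\min_{g\in\mathcal G_i}\|g-\xi\|^2\le\rho^2/2^i\quad\text{for all }i,$$
*then the regret against $\xi$ is at most $C\rho\sqrt\Lambda\,(J+1)$.*

**Proof of Theorem 2.** For the lower bound, inspect $Q$ and apply Lemma 2 to $P_Q$.

For the upper bound, apply Lemma 6 with $\mathcal G_i=\mathcal A_{2^i}$, $\Lambda=C\lambda^3$ and $\rho=C\bar W\ge\sqrt n$. By Lemma 5, with probability at least $1-1/N$ the regret is at most $C\lambda^{5/2}\bar W$, whatever the selection and the labels. The failure event adds at most $1$ to the expectation.

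Every law in $\mathcal P$ has $M_1=n$, so $W^*\ge\sqrt{n\min\{n,d_1\}}\geq 1$. Hence $\mathbb E\bar W\le2W^*$, which completes the proof. □

## 5. Extensions

### 5.1. Thresholds are the hardest class

**Corollary 3.** *In the protocol of Figure 1, for every setting and every class with $1\le VC(\mathcal H)=d<\infty$,*
$$\mathcal R(\mathcal H,\mathcal P)\le C\sqrt d\,\lambda^{5/2}\,\min\Big\{\mathcal R(\mathrm{Thr},\mathcal P),\ \sqrt{NK^*(\mathcal P)}\Big\}.$$

**Proof.** By (5), $d_r(\mathcal H)\le rd$ and $d_r(\mathrm{Thr})=r$. Also, $M_r$ is either zero or at least $r$. So for every law, the value of $W$ for thresholds is $\max_r\sqrt{rM_r}$, and the value for $\mathcal H$ is at most $\sqrt d$ times larger. Theorem 2 gives the first bound.

For the second, take a staircase attaining $m=m_r(P)$, with clock $\chi$. Put $K_j=\sum_z\chi(j|z)\max_tP(z_t=z)$, so that $\sum_jK_j=K(P)$. The expected number of hits of step $j$ lies between $m\varphi_j$ and $|I_j|K_j$. By (6) and the Cauchy–Schwarz inequality,
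$$\frac r4\sqrt m\le\sum_j\sqrt{m\varphi_j}\le\sum_j\sqrt{|I_j|K_j}\le\sqrt{NK(P)}.$$
Thus $rM_r\le16NK(P)$. Apply this to $P_Q$, and use Theorem 2 and Jensen's inequality. □

In particular, any subsequence of $N$ exchangeable inputs can be learned with regret $\tilde O(\sqrt{dN})$, even when it is selected with knowledge of the future.

### 5.2. A random walk observed through an unknown channel

The number $K^*$ decides learnability, but rates require the whole profile. For the simple random walk, Theorem 2 gives an exponent that differs from both the i.i.d. and the adversarial one.

**Proposition 1.** *Let $P$ be the law of the simple random walk on $\mathbb Z$, and let $n=N$. In the protocol of Figure 1, $\mathcal R(\mathrm{Thr},\{P\})=\tilde\Theta(N^{2/3})$.*

**Proof.** Take $N$ large. We use a standard consequence of Markov's inequality and the strong Markov property. If a Markov chain, from every state, visits a set at most $a\ge1$ times in expectation over some horizon, then it makes more than $Ca\lambda$ visits with probability at most $(2N)^{-6}$. Recall also that after $i\geq 1$ steps, the walk lies in a given window of $w$ sites with probability $O(w/\sqrt i)$.

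*Upper bound.* With probability at least $1-1/N$, the walk visits at most $C\sqrt{N\lambda}$ sites, and visits each at most $C\lambda\sqrt L$ times in every time window of length $L$. Condition on such a path and apply Theorem 2 to its point mass. This is allowed because the forecaster does not depend on the setting.

Consider a staircase attaining $m=m_r\ge1$ for a subsequence of the path. By (6), at least $r/16$ good steps span at most $16N/r$ time units each. Their expected total number of hits is at least $rm/128$. It is also at most the number of sites times the largest number of visits to a site during one of these steps. Hence $rm\le C\lambda^{3/2}N/\sqrt r$. This gives $r\le C\lambda N^{2/3}$ and $W^2\le\max_r r^2m_r\le C\lambda^2N^{4/3}$.

*Lower bound.* Form $r=\lfloor N/L\rfloor$ blocks of length $L=\lceil C_3(\lambda^2N)^{1/3}\rceil$, and inspect the first term $a_j$ of each block. With probability at least $1-1/N$, every site is within distance $3\sqrt L$ of at most $C\lambda\sqrt r$ of the $a_j$. On this event, there is a clock that outputs $j$ with probability at least $\eta=1/(C\lambda\sqrt r)$ on every site within distance $3\sqrt L$ of $a_j$. Choose $C_3$ so that $\eta(L-1)\ge5$.

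By Kolmogorov's inequality, block $j$ leaves this window with probability at most $1/9$. So step $j$ has no hit with probability at most $1/9+e^{-5}+1/N\le1/8$. By Markov's inequality, more than half of the steps have no hit with probability at most $1/4$. A second application gives $m_r(P_Q)\ge1$ with probability at least $1/2$. Hence $W^*\ge r/2$. □

### 5.3. Regression

Let $\mathcal F\subseteq[0,1]^{\mathcal X}$ be nonempty. In step 4 of Figure 1, let the adversary reveal a convex $1$-Lipschitz loss on $[0,1]$ in place of a label.

At scale $\alpha\in(0,1]$, a *question* is a pair $(x,u)$ with $u\in[0,1]$. A function $f$ answers $1$ if $f(x)\ge u+\alpha$, answers $0$ if $f(x)\le u-\alpha$, and gives no answer otherwise. Define $d_r(\alpha)$ by strategies over these questions, and define $W_\alpha$ by substituting $d_r(\alpha)$ for $d_r$. Properties (5) and Lemma 3 hold for questions with the same proofs, where $V_U$ is the set of functions that give the answers in $U$. Put
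$$\Phi^*=\sup_{P\in\mathcal P,\;Q}\mathbb E\sup_\alpha\alpha W_\alpha(P_Q).$$

**Theorem 3.** *In this regression protocol, for every $\mathcal F$ and every setting,*
$$c\,\Phi^*\le\mathcal R(\mathcal F,\mathcal P)\le C\lambda^{7/2}(\Phi^*+\sqrt n).$$
*The lower bound already holds for the absolute loss.*

**Proof.** For the lower bound, repeat Lemma 2 with questions, showing the input $x$ of each question $(x,u)$. In (7), replace $1/2$ by the level $u_t$ of the current question. The second sum still has mean zero. In the first sum, the margin $1/2$ becomes $\alpha$.

For the upper bound, fix a dyadic $\alpha\ge2^{-J}$ and use only levels $u\in\{0,\alpha,2\alpha,\dots,1\}$. A predictor $g$ of answers gives the estimate $\hat g(x)=\max\{u:g(x,u)=1\}$, with $\max\emptyset=0$. If $g$ reproduces all answers of $f$ at $x$, then $|\hat g(x)-f(x)|<2\alpha$.

Define $\mathcal E_r$ as before, with examples that also name a level and with outputs $\hat f_j(x_t)$. The alphabet and the samples have size $O(N^2)$, so (8) still holds. Count an error when the output differs from $f(x_t)$ by more than $6\alpha$. An error implies a wrongly predicted answer, so the case $d_r(\alpha)<r$ is unchanged.

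In Lemma 4, train on all answers of $f$ at the points of $S\cap Q$ seen so far, and use the clock
$$\tau(x')=\max\{j:|\hat f_{j-1}(x')-\hat f_r(x')|>4\alpha\}.$$
At an error of $\hat f_{j-1}$ in $I_j\cap S\cap Q$, all later estimates are within $2\alpha$ of $f$. So $\tau=j$ there, which is the only property of the formula for $\tau$ that the proof uses. Lemmas 4 and 5 follow, with overrides taking values on the grid. The failure probability computed in Lemma 4 also allows a union bound over the $J+1$ scales.

We obtain sets $\mathcal A_k(\alpha)$ of log-size at most $Ck\lambda^3$, each containing an expert with at most $C\bar W_\alpha^2/k$ errors. Let $\bar\Phi=\max_\alpha\alpha\bar W_\alpha$. As before, $\mathbb E\bar\Phi\le2\Phi^*$.

To combine the scales, choose one expert $g_a\in\mathcal A_k(\alpha_a)$ for each $\alpha_a=2^{-a}$, $0\le a\le J$. In each round, set $e_0=g_0$ and let $e_a$ be the projection of $g_a$ onto $[e_{a-1}-18\alpha_a,\,e_{a-1}+18\alpha_a]$. The combined expert outputs $e_J$.

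As long as no scale has erred, $e_a=g_a$. If $a$ is the first scale that errs, then $a\ge1$ and
$$|e_J-f(x_t)|\le12\alpha_a+\sum_{a'\ge a}18\alpha_{a'}\le48\alpha_a.$$
If no scale errs, the distance is at most $6/n$. For $k\le2n$, some combined expert therefore has total squared distance to $f$ at most $C(n+\lambda\bar\Phi^2)/k$. The set of combined experts has log-size at most $Ck\lambda^4$. Apply Lemma 6 with $\Lambda=C\lambda^4$ and $\rho^2=C(n+\lambda\bar\Phi^2)$, and take expectations. □

## 6. Related Works

| Work | Inputs | Result |
|---|---|---|
| Lazaric and Munos (2012) | i.i.d., unknown law | $\tilde O(\sqrt{nd})$ |
| Ben-David et al. (2009) | arbitrary | $\tilde\Theta(\sqrt{n\,\mathrm{Ldim}})$ |
| Blanchard (2025) | $\sigma$-smooth, unknown base measure | $\tilde O(\sqrt{nd/\sigma})$, tight for some classes |
| Blanchard et al. (2026) | conditional laws in a fixed set | criterion for learnability of all VC classes |
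| This paper | any family of joint laws, as in Figure 1 | criterion $K^*=o(N)$, and rate $\tilde\Theta(W^*)$ for every class |

Table 1: Online classification with adversarial labels, where $d=VC(\mathcal H)$.

The closest result to Corollary 1 is that of Blanchard, Shetty and Rakhlin (2026). They also find that thresholds decide the learnability of all VC classes, and their fragmentation number is a time-homogeneous relative of our staircases. Their assumption constrains each conditional law given the past by one fixed set. Our criterion concerns joint laws, and it can hold when every latent term is determined by the past. Their model has an adaptive choice of laws but no inspection or selection, so neither theorem contains the other. Hanneke and Wang (2024) characterize the processes that admit asymptotic consistency for a given class, which does not provide minimax rates.

A $\sigma$-smooth adversary can be simulated by rejection sampling from $\lceil2n/\sigma\rceil$ i.i.d. inputs, except with probability $e^{-n/4}$. This is in the spirit of the coupling of Haghtalab et al. (2021). Corollary 3 therefore recovers the rate of Blanchard (2025) on countable spaces, with an improper forecaster. The use of many epoch lengths at once follows that work.

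Several other tools are borrowed. The epoch dimension is due to Aberlé et al. (2026). The minimax step in Lemma 3 follows Moran and Yehudayoff (2016), and its use with partial classes follows Alon et al. (2021). The chain-rule step in Theorem 1 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The majority labels in Lemma 2 follow Ben-David et al. (2009). Chaining of experts goes back to Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). The new step, in both Theorem 1 and Lemma 4, converts the errors of a learner into a clock that works on uninspected terms. It requires no independence, mixing or density assumption.

## 7. Conclusions

Against an adversary that can inspect and select, finite VC-dimension suffices for online learning exactly when the latent terms do not reveal their arrival times. The minimax regret is determined, up to logarithms, by the staircases of the process and the epoch dimensions of the class. Three questions remain open.

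- **The plain protocol.** For families that are not hereditary, $K^*=o(N)$ is sufficient but not necessary. An exact criterion must account for previews of future inputs.
- **Side information.** Transductive learning and smoothing with a known base measure give the learner information about the channel. Our lower bounds do not cover them.
- **Efficiency.** Our forecasters enumerate exponentially many experts. Oracle-efficient learning is possible for smooth inputs (Voitovych et al., 2026). We do not know whether it is possible whenever $K^*=o(N)$.

## Appendix A. Chaining

**Proof of Lemma 6.** Suppose first that $\rho$ is known. Extend each loss to $\mathbb R$ with slope $-1$ below $0$ and slope $1$ above $1$. The extension is convex and $1$-Lipschitz, and clipping a prediction to $[0,1]$ does not increase it.

Put $\mathcal G_{-1}=\{0\}$. At level $i$, let $\Delta$ range over the differences $g-g'$ with $g\in\mathcal G_i$ and $g'\in\mathcal G_{i-1}$. With $\eta_i=2^i\sqrt\Lambda/\rho$, define
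$$\Psi_t(s)=\frac1{\eta_i}\ln\sum_\Delta\exp\Big(-\eta_i\sum_{u<t}s_u\Delta_u-\eta_is\Delta_t-\frac{\eta_i^2}2\sum_{u\le t}\Delta_u^2\Big),\qquad p^i_t=\frac{\Psi_t(-1)-\Psi_t(1)}2 .$$
The forecaster plays $\sum_ip_t^i$, clipped to $[0,1]$. The number $s_t\in[-1,1]$ is a subgradient of the extended loss at $\sum_ip^i_t$.

Convexity of $\Psi_t$ gives the first inequality below. Concavity of the logarithm and $\cosh a\le e^{a^2/2}$ give the second:
$$s_tp_t^i+\Psi_t(s_t)\le\frac{\Psi_t(1)+\Psi_t(-1)}2\le\Psi_{t-1}(s_{t-1}).$$
The initial value of the potential is at most $2\Lambda2^i/\eta_i$. Summing over $t$, every $\Delta$ satisfies
$$\sum_ts_t(p_t^i-\Delta_t)\le\frac{2\Lambda2^i}{\eta_i}+\frac{\eta_i}2\|\Delta\|^2.$$

Let $g_i\in\mathcal G_i$ be closest to $\xi$, and take $\Delta=g_i-g_{i-1}$. Then $\|\Delta\|^2\le6\rho^2/2^i$; for $i=0$ this uses $\rho^2\ge n$. Each level therefore contributes at most $5\rho\sqrt\Lambda$. The differences telescope, so by convexity the regret against $g_J$ is at most $5\rho\sqrt\Lambda(J+1)$. Replacing $g_J$ by $\xi$ costs at most $\sqrt n\,\|g_J-\xi\|\le\rho$.

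Finally, run the EWF over the guesses $\rho=2^a\sqrt n$ for $0\le a\le J$, with each loss shifted to have minimum zero. This adds $\sqrt{(n/2)\ln(J+1)}$ to the regret. If $\rho\le n$, some guess lies in $[\rho,2\rho]$. If $\rho>n$, the claim is trivial. □
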